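\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Std}{\operatorname{Std}_\epsilon}

\title{Tie Completion Selects the Final Policy:\\
Convergence and Exact Reward Guarantees for Turn-Level Credit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Matching-based training of tool-using agents divides the reward of a trajectory among its turns. Tied
optimal matchings are known to change single updates, but their effect on the trained policy was
left open. We show that they can decide almost all of its reward, and we determine the worst case.
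For any linear reward compiler and any constant step size, sampled group-relative training of a
tabular softmax policy converges almost surely to the equilibrium of a game between the turns,
whenever that equilibrium is strict. Two exact formulas give the fraction of optimal reward that
survives, one for each compiler with positive weights and one for each credit rule. With weight
$\lambda$ on undiscounted turn credit, the fraction is $1-\lambda+\lambda\mu$, where $\mu$ is the
share of credit that later calls cannot take away. Only prefix increments lose nothing. Uniform
tie-breaking can lose reward, and with graded similarities so can every optimal-matching rule, even
when the optimum is unique. With discounting, one tied reference can reduce final reward
exponentially in the horizon, at a rate we identify exactly. Under the standardized compiler of
MatchTIR there are tasks that training learns to solve with probability $1-\delta$ if ties go to the
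earlier call, and with probability zero if ties are broken uniformly.
\end{abstract}

\section{Introduction}
Two training runs can agree on the reward of every trajectory and learn opposite policies. Suppose
an agent makes a correct tool call and later repeats it. An optimal matching may credit either copy.
If it credits the second, the later turn is paid for work already done, and that turn may learn to
prefer repetition to progress.

\citet{zhang2026} call the rule that chooses among optimal matchings a \emph{completion}. They show
that completions reverse turn-level advantages in the reward compiler of MatchTIR \citep{qu2026},
and they give certificates for one update to be independent of the completion. They leave the
effect on the final policy open, noting that later updates and the trajectory-level advantage might
compensate for a reversed sign.

We determine how far this compensation goes. There are three regimes (Table~\ref{tab:frontier}).
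Without discounting or standardization, the trajectory-level term protects a fraction of the optimal
reward equal to its weight, and in general no more. With discounting, the protected fraction decays
exponentially in the horizon. With standardization, no fixed fraction is protected even in three
turns.

Earlier work proves convergence of unbiased softmax policy gradient \citep{mei2024,robertson2025},
invariance of optimal policies under reward redistribution \citep{ng1999,arjona2019}, and failure of
particular biased updates \citep{nota2020,agrawal2026}. These results do not say where training goes
when the credit of a turn depends on later turns, or how much reward is left when it gets there.

Our contributions are the following.
\begin{itemize}
\item A convergence theorem identifies the limit of sampled training and yields an exact test for
that limit to be the same strict equilibrium under all completions.
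\item Two exact formulas give worst-case final reward as a function of the compiler and of the
credit rule. They single out one lossless rule.
\item Two separations show that changing only the completion can remove almost all final reward,
including under the audited standardized compiler.
\end{itemize}
These are worst-case theorems about the training rule. They make no claim about a released
checkpoint.

\section{Credit Games and the Limit of Training}

\paragraph{Tasks.}
A task is a finite tree of histories with $T$ turns. At a history $h$ the agent chooses an action
from a finite set $\mathcal A(h)$, and the environment draws an observation from a fixed law. Only
observations of positive probability are kept. Each action issues a possibly empty list of calls;
different actions may issue the same list. The \emph{trace} of a trajectory $\tau$ is its sequence
of lists.

A table gives each call a similarity in $[0,1]$ to each of finitely many references. For a trace
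$x$, let $\nu(x)$ be the maximum weight of a matching between its calls and the references, using
only pairs of positive similarity. The reward $R(\tau)$ is $\nu$ of the trace. Write
$J(\pi)=\E_\pi R$ and $J^\star=\max_\pi J(\pi)$, and assume $J^\star>0$. In an \emph{exact-match}
task the references are distinct, and similarity is one for identical calls and zero otherwise. A
call is \emph{fresh} if it has similarity one to a reference of its own, and neither has another
partner of positive similarity on that trajectory.

\paragraph{Credit rules.}
A \emph{credit rule} assigns to each trajectory a possibly random vector
$r\in\mathbb R_{\ge0}^T$ with $\sum_t r_t=R$. Its mean is $\bar r$. A \emph{completion} is a rule
that selects an optimal matching and pays each turn the similarities of its matched calls.

On exact-match tasks a completion only decides which copy of a repeated call is paid. The
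\emph{first-copy}, \emph{last-copy} and \emph{uniform} completions pay the earliest copy, the latest
copy, and a uniformly random copy, independently for each reference. They correspond to the released
selector, its reversal, and the uniform law compared by \citet{zhang2026}. A completion is
\emph{order-blind} if its law is equivariant under permutations of the calls. It then pays each of
$b$ copies $1/b$ on average. We also use the \emph{prefix-increment} rule
$r_t=\nu(x_{\le t})-\nu(x_{<t})$, which equals first-copy on exact-match tasks.

\paragraph{Compilers and training.}
Iteration $k$ samples $n\ge2$ independent rollouts from $\pi_k$ and credits them independently. A
\emph{linear compiler} forms $U_t=\sum_s w_{t,s}r_s$ for each rollout and centers it within the
group: $A_{t,i}=U_{t,i}-n^{-1}\sum_jU_{t,j}$. The \emph{dual-level} linear compiler has
\begin{equation}
U_t=(1-\lambda)R+\lambda G_t,\qquad G_t=\sum_{s\ge t}\gamma^{s-t}r_s,
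\label{eq:dual}
\end{equation}
with $\lambda\in[0,1]$ and $\gamma\in(0,1]$. The \emph{standardized} compiler has
\begin{equation}
A_{t,i}=(1-\lambda)\Std(R)_i+\lambda\Std(G_t)_i,\qquad
\Std(z)=\frac{z-\bar z\mathbf1}{s(z)+\epsilon},
\label{eq:std}
\end{equation}
where $s(z)^2=(n-1)^{-1}\sum_i(z_i-\bar z)^2$. The compiler audited by \citet{zhang2026} is
\eqref{eq:std} with $\lambda=1/2$, $\gamma=9/10$ and $\epsilon=10^{-6}$.

The policy is $\pi_k(a\mid h)\propto\exp\theta_k(h,a)$, with one logit for each history and action.
\emph{Training} means the iteration
\begin{equation}
\theta_{k+1}=\theta_k+\eta\sum_{i=1}^n\sum_{t=1}^T
A_{t,i}\nabla_\theta\log\pi_k(a_{t,i}\mid h_{t,i}).
\label{eq:train}
\end{equation}
Every convergence statement below holds almost surely, for every finite $\theta_0$ and every
constant $\eta>0$.

\paragraph{The game between turns.}
Update \eqref{eq:train} moves the action at turn $t$ toward larger $U_t$. Different turns therefore
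pursue different objectives.

\begin{definition}[Credit equilibrium]
For a linear compiler and a history $h$ at turn $t$, let $Q^\pi(h,a)=\E_\pi[U_t\mid h,a]$. A policy
$\pi$ is an \emph{equilibrium} if at every history it is supported on maximizers of
$Q^\pi(h,\cdot)$. It is \emph{strict} if each maximizer is unique. An instance with a strict
equilibrium is \emph{regular}.
\end{definition}
The value $Q^\pi(h,\cdot)$ depends only on the policy at later turns. Backward induction thus shows
that an equilibrium exists and that a strict equilibrium is the only one.

\begin{theorem}[Training reaches the credit equilibrium]
\label{thm:limit}
For every regular instance with a linear compiler, training converges to the equilibrium.
\end{theorem}

\paragraph{Proof idea.}
The expected update need not be a gradient, so we argue one history at a time. Bounded advantages,
however biased, cannot stop softmax training from exploring. An action whose expected advantage
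eventually leads by a fixed margin then takes all the probability. Backward induction finishes the
proof (App.~A.1--A.2). The first two steps also apply to \eqref{eq:std}.

\medskip
The theorem turns all-optima auditing of the final policy into a finite check. Let $U_t^-(\tau)$ and
$U_t^+(\tau)$ be the minimum and maximum of $U_t$ over the optimal matchings of $\tau$. Each is a
linear program over an assignment face.

\begin{proposition}[Solver-independent final policy]
\label{prop:ident}
A deterministic policy $\pi$ is the strict equilibrium of every completion if and only if
$\E_\pi[U_t^-\mid h,\pi(h)]>\E_\pi[U_t^+\mid h,a]$ for every turn $t$, history $h$ at that turn, and
action $a\ne\pi(h)$.
\end{proposition}

\section{Exact Guarantees for the Final Reward}
The \emph{guarantee} of a class of instances is the infimum of $J(\pi)/J^\star$ over its instances
and their equilibria. Both infima in this section are approached by regular instances. By
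Theorem~\ref{thm:limit}, they are therefore also the exact worst cases of training on regular
instances.

\subsection{The Guarantee of a Compiler}
For weights $w_{t,s}>0$, set $w_{0,s}=w_{T+1,s}=1$ and
\begin{equation}
c_t=\min_{1\le s\le T}\frac{w_{t,s}}{w_{t+1,s}},\qquad \kappa(w)=\prod_{t=0}^Tc_t .
\end{equation}

\begin{theorem}[Compiler formula]
\label{thm:compiler}
Over all $T$-turn tasks and all credit rules, the guarantee of the linear compiler $w$ is exactly
$\kappa(w)$. For \eqref{eq:dual} with $\lambda<1$ and $T\ge2$,
\[
\kappa=(1-\lambda)\beta^{T-1},\qquad \beta=1-\lambda(1-\gamma).
\]
If $w_{t,s}=f(s-t)$ with $f:\mathbb Z\to\mathbb R$ bounded between positive constants, the guarantee
stays bounded away from zero as $T$ grows when $f$ is nondecreasing, and decays exponentially
otherwise.
\end{theorem}

\paragraph{Proof idea.}
The inequality $U_t\ge c_tU_{t+1}$ limits the disagreement between consecutive turns, and it
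telescopes. A chain of early exits incurs every disagreement in sequence (App.~A.3).

\medskip
The telescoping inequality holds for arbitrary policies and needs no regularity. Any learner with
vanishing average regret at each history earns at least $\kappa J^\star-o(1)$ on average, even if an
adversary changes the credit rule at every iteration (App.~A.3).

\subsection{The Guarantee of a Credit Rule}
We now take \eqref{eq:dual} with $\gamma=1$, so that the only source of bias is the placement of
credit. Let $\mathcal T$ be a family of traces over one similarity table, at least one of positive
value, and let the rule give mean credits $\bar r(x)$ to $x\in\mathcal T$.

\begin{definition}[Secured share]
The credit secured by turn $j$ of $x$ is
\[
\underline r_j(x)=\inf\{\bar r_j(y):y\in\mathcal T,\ y_{\le j}=x_{\le j}\}.
\]
The \emph{secured share} of the rule is
$\mu=\inf\{\sum_j\underline r_j(x)/\nu(x):x\in\mathcal T,\ \nu(x)>0\}\in[0,1]$.
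\end{definition}

In a \emph{$\mathcal T$-task}, each trace is a sequence of segments followed by turns containing
only fresh calls, possibly none. Each segment is a member of $\mathcal T$ on its own copy of the
table, with zero similarity across copies. Actions record which segment, if any, they belong to. The
rule credits each segment as it would in isolation and pays each fresh call at its own turn. All
rules named above have this property in the mean.

\begin{theorem}[Credit-rule formula]
\label{thm:rule}
For \eqref{eq:dual} with $\gamma=1$, the guarantee of a rule over $\mathcal T$-tasks is exactly
\[
1-\lambda+\lambda\mu .
\]
It is approached by regular tasks on which training converges to an optimal policy if the rule is
replaced by prefix increments, or if $\lambda$ is set to zero.
\end{theorem}

\paragraph{Proof idea.}
Here $U_t=U_{t+1}+\lambda r_t$, so the same telescoping collects all secured credit. For tightness,
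repeat a nearly worst trace many times. After each turn offer an exit that takes away as much of
that turn's credit as possible, and make it slightly preferable to the next exit (App.~A.4).

\begin{corollary}[Which rules lose reward]
\label{cor:rules}
Let $\gamma=1$ and $\lambda>0$ in \eqref{eq:dual}.

\emph{(a)} On a family closed under prefixes, the guarantee is one if and only if the mean credits
are the prefix increments.

\emph{(b)} On exact-match traces with at most $b\ge2$ copies of each call, first-copy has guarantee
$1$, every order-blind completion has guarantee $1-\lambda+\lambda/b$, and last-copy has guarantee
$1-\lambda$.

\emph{(c)} With similarities in $[0,1]$, every completion has guarantee $1-\lambda$. This remains
true on tasks in which every trajectory has a unique optimal matching.
\end{corollary}

In the setting of (b), the early-call preference found by \citet{zhang2026} is what keeps training
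optimal, and a symmetric replacement gives this up. In the setting of (c), every update passes the
all-optima audit because there is only one legal update. Training can still lose a fraction
arbitrarily close to $\lambda$ of the reward. Solver independence of each update therefore does not
certify the trained policy.

\section{Final-Policy Separations and Repairs}
In this section the task, the reward of every trajectory, and the compiler are held fixed. Only the
completion changes.

\subsection{Discounting Amplifies One Tie}

\begin{theorem}[Exponential separation]
\label{thm:onetie}
Use \eqref{eq:dual} with $\lambda,\gamma\in(0,1)$. For every $T\ge3$ and $\delta>0$ there is a
deterministic $T$-turn exact-match task in which only one trajectory has tied optimal matchings,
with the following property. Training under first-copy converges to an optimal policy. Training
under last-copy, or under any order-blind completion, converges to a policy with
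\[
J\le(\beta^{T-2}+\delta)J^\star .
\]
If $\gamma>1/2$, the exceptional trajectory has exactly two optimal matchings.
\end{theorem}

By Theorem~\ref{thm:compiler} this is optimal up to the factor $(1-\lambda)\beta$, which does not
depend on $T$. For $\lambda=1/2$, $\gamma=9/10$ and $T=100$, one two-way tie can remove more than
$99\%$ of the final reward. The tie tips the last decision toward a slightly worse exit.
Discounting then makes each earlier turn prefer a still worse one (App.~A.5).

\subsection{Standardization Removes the Guarantee}

\begin{theorem}[Separation for the audited compiler]
\label{thm:std}
Use \eqref{eq:std} with any $n\ge2$ and $\lambda,\gamma,\epsilon\in(0,1]$, and let $\delta\in(0,1)$.

\emph{(a)} There is a three-turn exact-match task, with at most two optimal matchings per
trajectory, on which training converges to an optimal policy under first-copy, and to a policy with
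$J\le\delta J^\star$ under last-copy or uniform completion.

\emph{(b)} If $\gamma<1$, there is an exact-match task on which the limit under first-copy issues
all reference calls with probability at least $1-\delta$, while the limit under last-copy or uniform
completion never issues more than a fraction $\delta$ of them.

On both tasks, standardized training with $\lambda=0$ converges to an optimal policy.
\end{theorem}

\paragraph{Proof idea.}
The agent can run a probe that rarely unlocks many reference calls, or it can repeat an old call.
Repetition never raises $R$. Standardization caps the advantage of a successful probe at $\sqrt n$,
while credit moved to the repeated call gives a gain that does not depend on how rare success is.
The comparison is uniform over the peers' choices up to that stage, so backward induction applies
despite the coupling between rollouts (App.~A.6).

\medskip
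For $\gamma=1$ we can also match the size of the loss. Call $\pi$ an equilibrium of \eqref{eq:std}
if at each history it is supported on actions of maximal expected advantage when the peers follow
$\pi$.

\begin{proposition}[Reward range governs the standardized guarantee]
\label{prop:range}
Let $\gamma=1$ and $R\le R_{\max}$. Every equilibrium of \eqref{eq:std} satisfies
\[
J(\pi)\ge\frac{(1-\lambda)\epsilon}{n(R_{\max}+\epsilon)}\,J^\star .
\]
For fixed $n$, $\lambda\in(0,1)$ and $\epsilon\in(0,1]$, the guarantee is $\Theta(1/R_{\max})$ as
$R_{\max}\to\infty$.
\end{proposition}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Compiler & Credit rule & Worst-case $J/J^\star$\\
\midrule
Linear, positive weights & worst rule & $\kappa(w)$\\
Dual-level, $\gamma=1$ & secured share $\mu$ & $1-\lambda+\lambda\mu$\\
Dual-level, $\gamma<1$ & last-copy or order-blind & in $[(1-\lambda)\beta^{T-1},\ \beta^{T-2}]$\\
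Standardized & last-copy or uniform & $0$, already at $T=3$\\
\bottomrule
\end{tabular}
\caption{Final-reward guarantees, with $0<\lambda<1$ and $\beta=1-\lambda(1-\gamma)$. In the last two
rows, first-copy reaches $J^\star$ on the tasks that give the upper bound.}
\label{tab:frontier}
\end{table}

\paragraph{Two repairs.}
Suppose the task is regular for $\lambda=0$. With prefix increments, $\gamma=1$ and centering alone,
training converges to an optimal policy for every $\lambda$. This needs $T$ optimal matching values
per rollout and no completion. Alternatively, keep any completion and discount in \eqref{eq:dual},
and let $\lambda_k\to0$ on any schedule. Training again converges to an optimal policy (App.~A.2).

\section{Related Work}
The completions and the standardized compiler are taken from the audit of MatchTIR by
\citet{zhang2026}, whose results concern a single update. A similar mixture of discounted and
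outcome advantages is used by \citet{modecrua2026}. Potential-based shaping and return
redistribution preserve the maximizers of total reward \citep{ng1999,arjona2019}, and prefix
increments are an instance of such shaping. Our rules all preserve total reward too, but training
need not reach its maximizer. That a total-preserving estimator can distort the gradient is also
observed in \citet{fidelity2026}. \citet{nota2020} show that the usual discounted update is not a
gradient and can have a pessimal fixed point, and \citet{agrawal2026} give a suboptimal limit for
local credit in distillation. We add the exact worst case for each compiler and rule, and
separations caused by the completion alone.

Convergence for every constant step size is due to \citet{mei2024} for bandits and to
\citet{robertson2025} for REINFORCE. Appendices A.1--A.2 follow their plan of proving exploration
and then comparing drift with noise, here for biased advantages coupled across a group. Treating
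successive decisions as separate players goes back to \citet{strotz1955}, and \citet{kleinberg2016}
bound the losses of such planners under present bias. Lemma~\ref{lem:tel} adapts the
performance-difference argument of \citet{kakade2002}. Bounding equilibrium welfare by each player's
assured payoff, and matching the bound by a general construction, follows the price-of-anarchy
approach of \citet{vetta2002} and \citet{roughgarden2015}.

\section{Limitations and Conclusion}
The convergence results are asymptotic and use one logit per history and action. They omit clipping,
KL penalties, token-length weighting and shared network parameters, and all rollouts have a common
horizon. Theorem~\ref{thm:limit} assumes regularity; the lower bounds on equilibrium reward do not.
The extremal tasks are synthetic. They use history-dependent action sets and may issue many calls in
one turn. We have not measured how closely natural tasks approach these bounds.

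In this model, later updates and outcome credit do not in general undo a choice of completion. For
linear compilers that choice fixes the game that training solves, and the worst-case loss follows
from the compiler weights and the secured share. Under standardization it can cost almost all of the
reward.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Proofs}

\paragraph{A.1\quad Exploration under bounded advantages.}
Lemmas~\ref{lem:explore} and~\ref{lem:select} assume only that $|A_{t,i}|\le C$ in \eqref{eq:train}.
Let $\E_k$ condition on the past before iteration $k$, and let $\Delta$ denote the change in that
iteration. We use two standard facts \citep[see][Ch.~12]{williams1991}.
\begin{itemize}
\item[(F1)] For bounded $X_k\ge0$ determined by the end of iteration $k$, almost surely
$\sum_k\E_kX_k<\infty$ implies $\sum_kX_k<\infty$.
\item[(F2)] A martingale $M$ with bounded increments almost surely converges if its predictable
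quadratic variation $\langle M\rangle_k$ stays bounded, and is $o(\langle M\rangle_k)$ otherwise.
Hence $\max_{j\le k}|M_j|=o(S_k)$ on the event that $S_k\uparrow\infty$ and
$\langle M\rangle_k=O(S_k)$.
\end{itemize}

Fix a history $h$ at turn $t$ with $m$ actions. Suppressing $k$, let $d$ be the probability of
reaching $h$, and write $\theta_a=\theta_k(h,a)$, $Z=\sum_ae^{\theta_a}$ and $p_a=e^{\theta_a}/Z$.
Define
\[
q(a)=\frac1n\sum_i\E_k[A_{t,i}\mid \text{rollout $i$ passes through }(h,a)].
\]
For a set $H$ of actions, let $\theta_H$ and $p_H$ be the sums over $H$. A rollout $i$ that takes
$a$ at $h$ adds $\eta A_{t,i}(\mathbf1\{a\in H\}-p_H)$ to $\theta_H$. With $B=\eta nC$, this gives
\begin{gather}
|\Delta\theta_H|\le B,\qquad \E_k|\Delta\theta_H|\le2B\,d\,p_H(1-p_H),\label{eq:size}\\
\E_k\Delta\theta_H=\eta nd\sum_{a\in H,\ c\notin H}p_ap_c\,(q(a)-q(c)).\label{eq:drift}
\end{gather}
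In particular, $\sum_a\theta_a$ is constant.

\begin{lemma}
\label{lem:explore}
Almost surely, $\sum_kd\,p_a=\infty$ for every history and action. If $m\ge2$, also
$\sum_kd\,p_a(1-p_a)=\infty$.
\end{lemma}
\begin{proof}
At the root $d=1$. At a child of $(h,a)$ the reach probability is a fixed positive multiple of
$d\,p_a$. By induction on depth we may therefore assume $\sum_kd=\infty$.

Suppose $\sum_kd\,p_a<\infty$. By \eqref{eq:size} and (F1), $\theta_a$ is bounded, so
$\sum_kd/Z<\infty$. For any action $c$, at iterations with $\theta_c\le0$ we have
$\E_k|\Delta\theta_c|\le2Bd/Z$. By (F1), the steps of $\theta_c$ taken from nonpositive values have
finite total length. A step from a positive value ends above $-B$. Hence every logit at $h$ is
bounded below. Their sum is constant, so they are bounded above too. Then $Z$ is bounded and
$\sum_kd/Z=\infty$, a contradiction.

Now suppose $\sum_kd\,p_a(1-p_a)<\infty$. At iterations with $p_a\ge1/4$,
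\[
\E_k\sum_c|\Delta\theta_c|\le4Bd(1-p_a)\le16Bd\,p_a(1-p_a).
\]
Since softmax is Lipschitz, (F1) shows that the total movement of $p_a$ over these iterations is
finite. So if $p_a\ge1/2$ at a sufficiently late iteration, then $p_a\ge1/4$ from then on. Thus
either $p_a<1/2$ eventually or $p_a\ge1/4$ eventually. These cases give $\sum_kd\,p_a<\infty$ and
$\sum_kd(1-p_a)<\infty$ respectively, and both contradict the first part.
\end{proof}

\paragraph{A.2\quad Selection and convergence.}
\begin{lemma}
\label{lem:select}
Fix an action $*$ at $h$. Almost surely, if there is $\Gamma>0$ such that $q(*)\ge q(a)+\Gamma$ for
all $a\ne*$ and all large $k$, then $p_*\to1$.
\end{lemma}
\begin{proof}
Assume $m\ge2$. Let $\sigma_k=d\,p_*(1-p_*)$ and $S_k=\sum_{j<k}\sigma_j$, so $S_k\to\infty$ by
Lemma~\ref{lem:explore}. By \eqref{eq:drift}, the drift of $\theta_*$ is eventually at least
$\eta n\Gamma\sigma_k$. By \eqref{eq:size}, its conditional variance is at most $2B^2\sigma_k$. Then
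(F2) gives
\begin{equation}
\theta_*\ge(\eta n\Gamma-o(1))S_k\to\infty.\label{eq:lead}
\end{equation}
It suffices to show that $\Phi=\sum_{a\ne*}\max\{\theta_a,0\}$ is $o(S_k)$, because
$\theta_*-\theta_a\ge\theta_*-\Phi$ for $a\ne*$.

At each iteration split the other actions into $H=\{a\ne*:\theta_a>B\}$ and the remainder $L$.
Logits in $H$ stay positive for one step, so
\[
|\Delta\Phi-\Delta\theta_H|\le\sum_{a\in L}|\Delta\theta_a|,\qquad
\E_k\sum_{a\in L}|\Delta\theta_a|\le2Bd\,p_L .
\]
We have $p_L\le me^B/Z$, so \eqref{eq:lead} gives $p_L\le p_*$ eventually. From then on both $p_L$
and $p_H(1-p_H)$ are at most $2p_*(1-p_*)$. Hence $\E_k|\Delta\Phi|\le8B\sigma_k$. Since
$|\Delta\Phi|\le mB$, the martingale part $M$ of $\Phi$ has $\langle M\rangle_k=O(S_k)$.

For large $k$, \eqref{eq:drift} and $|q|\le C$ give
\[
\E_k\Delta\Phi\le d\,(-\eta n\Gamma p_Hp_*+4Bp_L).
\]
Choose $\Lambda>B$ with $\eta n\Gamma e^\Lambda\ge12Bme^B$. Suppose $k$ is large and
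$\Phi\ge m\Lambda$. Then both $p_H$ and $p_*$ are at least $e^\Lambda/Z$. One of them is at least
$1/3$, because $p_L\le p_*$. So $p_Hp_*\ge e^\Lambda/(3Z)$ and $\E_k\Delta\Phi\le0$.

Let these estimates hold from $k_0$ on. For $k>k_0$, sum the increments of $\Phi$ since the last
iteration in $[k_0,k]$ with $\Phi<m\Lambda$, or since $k_0$ if there is none. This gives
\[
\Phi_k\le\max\{\Phi_{k_0},\,m\Lambda+mB\}+2\max_{j\le k}|M_j|=o(S_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The task is finite, so advantages are bounded. Independence of the rollouts gives
\[
q(a)=(1-1/n)\bigl(Q^{\pi_k}(h,a)-\E_{\pi_k}U_t\bigr).
\]
Let $\pi$ be the strict equilibrium, and suppose $\pi_k\to\pi$ at all turns after $t$. Then
$Q^{\pi_k}(h,\cdot)\to Q^\pi(h,\cdot)$, whose unique maximizer is $\pi(h)$.
Lemma~\ref{lem:select} gives convergence at $h$. Induct backward from $t=T$.
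\end{proof}

This also proves the two repairs. With prefix increments and $\gamma=1$, we have
$U_t=R-\lambda\nu(x_{<t})$, and the second term is fixed by $h$. With $\lambda_k\to0$, we have
$U_t=R+o(1)$ uniformly. In both cases the differences $q(a)-q(c)$ agree with those for $\lambda=0$
up to $o(1)$, and the same induction applies.

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
The inequalities imply $Q^\pi(h,\pi(h))>Q^\pi(h,a)$ under every completion. Suppose one fails at
$(h,a)$. The trajectories through $(h,\pi(h))$ and through $(h,a)$ form disjoint sets. Choose a
completion attaining $U_t^-$ on the first set and $U_t^+$ on the second. Then
$Q^\pi(h,\pi(h))\le Q^\pi(h,a)$, so $\pi$ is not a strict equilibrium.
\end{proof}

\paragraph{A.3\quad Telescoping and the compiler formula.}
In A.3--A.5, $U_t$ denotes its mean over the randomness of the rule.

\begin{lemma}
\label{lem:tel}
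Let $W_1,\dots,W_{T+1}$ be functions of the trajectory with $W_t\ge W_{t+1}+g_t(h_t,a_t)$. For a
policy $\pi$, put $D_t(h,a)=\E_\pi[W_t\mid h,a]-\E_\pi[W_t\mid h]$. Then for every policy $\pi'$,
\[
\E_\pi W_1\ge\E_{\pi'}\Bigl[W_{T+1}+\sum_{t=1}^Tg_t(h_t,a_t)-\sum_{t=1}^TD_t(h_t,a_t)\Bigr].
\]
\end{lemma}
\begin{proof}
Let $V_t(h)=\E_\pi[W_t\mid h]$, so $V_{T+1}=W_{T+1}$. The hypothesis gives
\[
V_t(h)+D_t(h,a)\ge g_t(h,a)+\E[V_{t+1}(h_{t+1})\mid h,a].
\]
The last expectation involves only the environment. Average under $\pi'$ and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compiler}]
\emph{Lower bound.} Set $U_0=U_{T+1}=R$. Credits are nonnegative, so $U_t\ge c_tU_{t+1}$. Put
$W_t=c_0\cdots c_{t-1}U_t$. Then $R\ge W_1\ge\dots\ge W_{T+1}=\kappa R$. Lemma~\ref{lem:tel} with
$g_t=0$ and an optimal $\pi'$ gives
\begin{equation}
J(\pi)\ge\kappa J^\star-\sum_t\E_{\pi'}D_t(h_t,a_t).\label{eq:any}
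\end{equation}
At an equilibrium every $D_t$ is nonpositive.

\emph{Tightness.} At each turn let the agent exit or continue, with no choices after an exit. Call
the trajectories $E_1,\dots,E_{T+1}$, where $E_t$ exits at turn $t$ and $E_{T+1}$ never exits. For
$0\le t\le T$, put all credit of $E_{t+1}$ on a turn attaining the minimum in $c_t$. Then
$U_t(E_{t+1})=c_tU_{t+1}(E_{t+1})$. Choose positive rewards backward so that
$U_t(E_t)=(1+\delta)U_t(E_{t+1})$ for $t=T,\dots,1$. After a common rescaling, each reward is the
similarity of one call in the last turn. Exiting everywhere is a strict equilibrium, with reward
\[
U_0(E_1)=(1+\delta)^T\kappa R(E_{T+1})\le(1+\delta)^T\kappa J^\star .
\]
Let $\delta\to0$.

\emph{Special weights.} For \eqref{eq:dual}, $c_0=1$ and $c_T=1-\lambda$. For $1\le t<T$, the ratio
$w_{t,s}/w_{t+1,s}$ is at least one when $s\le t$. When $s=t+1+j$,
\[
w_{t,s}-\beta w_{t+1,s}=\lambda(1-\lambda)(1-\gamma)(1-\gamma^j)\ge0,
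\]
with equality at $j=0$. So $c_t=\beta$.

If $f$ is nondecreasing, then $c_t\ge1$ for $1\le t<T$ and $\kappa\ge\inf f/\sup f$. If
$f(j)<f(j-1)$, then $c_t\le f(j)/f(j-1)<1$ for all but at most $|j|+2$ indices $t$, and the
remaining factors are bounded.
\end{proof}

Inequality \eqref{eq:any} holds for every policy and every rule, with the same $\pi'$. Averaging it
over $I$ iterations shows that a learner with total regret at most $\mathrm{Reg}$ at each history,
for the payoffs $\E_\pi[W_t\mid h,\cdot]$, has average reward at least
$\kappa J^\star-T\,\mathrm{Reg}/I$.

\paragraph{A.4\quad The credit-rule formula.}
\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Here $U_t=R-\lambda\sum_{s<t}\bar r_s$. Extend this formula to $U_{T+1}=(1-\lambda)R$.

\emph{Lower bound.} If turn $t$ is turn $j$ of a segment $x$, let $g_t=\lambda\underline r_j(x)$.
Otherwise let $g_t$ be $\lambda$ times its number of fresh calls. In both cases $g_t$ is determined
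by $(h_t,a_t)$ and $U_t\ge U_{t+1}+g_t$. On every trajectory $\sum_tg_t\ge\lambda\mu R$.
Lemma~\ref{lem:tel} with $W_t=U_t$ shows that every equilibrium has
$J\ge(1-\lambda+\lambda\mu)J^\star$.

\emph{Construction.} Fix $\delta>0$. Choose $x\in\mathcal T$ of length $\ell$ with $\nu(x)>0$, and
$y^1,\dots,y^\ell\in\mathcal T$ with $y^j_{\le j}=x_{\le j}$, such that
\[
\sum_j\bar r_j(y^j)\le(\mu+\delta)\nu(x).
\]
Put $F=\max_j\nu(y^j)$. The \emph{spine} consists of $L$ segments equal to $x$ and has $N=L\ell$
turns. For $t=(i-1)\ell+j$ with $1\le j\le\ell$, define an exit $E_t$ as follows. It follows the
spine through turn $t$, finishes segment $i$ as $y^j$, and then idles. In a common last turn it
issues a number of fresh calls drawn by the environment, with a mean $f_t\ge0$ chosen below.

The only decisions are on the spine. For $1\le t<N$, turn $t+1$ chooses between $E_t$ and the next
spine turn. After spine turn $N$, the exit $E_N$ is forced.

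Let $e_t=\bar r_j(y^j)$ be the mean credit of turn $t$ on $E_t$, and let $u_t=\E[U_{t+1}\mid E_t]$.
Then $\E[U_t\mid E_t]=u_t+\lambda e_t$. We prescribe
\[
u_N=(1-\lambda)L\nu(x)+F,\qquad u_t=u_{t+1}+\lambda e_{t+1}+\delta_t,\qquad0<\delta_t<1/N.
\]
With $f_t=0$ we would have $\E[U_{t+1}\mid E_t]\le(1-\lambda)(i-1)\nu(x)+F\le u_N$. Fresh calls add
exactly $f_t$, so some $f_t\ge0$ realizes each prescribed value.

\emph{Equilibrium.} If later turns exit, turn $t+1$ compares $u_t$ with $u_{t+1}+\lambda e_{t+1}$
and strictly prefers to exit. So the instance is regular and its outcome is $E_1$. Since $U_1=R$,
its reward is
\[
u_1+\lambda e_1\le(1-\lambda+\lambda\mu+\lambda\delta)L\nu(x)+F+1 .
\]
The exit $E_N$ shows that $J^\star\ge L\nu(x)$. Let $L\to\infty$ and then $\delta\to0$.

Finally, choose the $\delta_t$ backward, avoiding finitely many values each time, so that the exits
have distinct expected rewards. The task is then regular for $\lambda=0$. By A.2, training with
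$\lambda=0$ or with prefix increments converges to an optimal policy.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rules}]
(a) Prefix increments do not depend on later turns, so they have $\mu=1$. Conversely, let $\mu=1$.
Since $0\le\underline r_j\le\bar r_j$ and $\sum_j\bar r_j=\nu$, we get $\bar r_j=\underline r_j$ on
all of $\mathcal T$. Thus $\bar r_j(x)$ depends only on $x_{\le j}$, and
$\sum_{j\le t}\bar r_j(x)=\sum_{j\le t}\bar r_j(x_{\le t})=\nu(x_{\le t})$.

(b) First-copy is covered by (a). An order-blind completion secures at least $1/b$ for the first
copy of each reference call, so $\mu\ge1/b$. A trace with one reference call can be continued by
$b-1$ copies. This gives $\mu\le1/b$ for order-blind completions and $\mu=0$ for last-copy.

(c) Lemma~\ref{lem:tel} with $W_t=U_t$ and $g_t=0$ gives the lower bound on every task. For
tightness take one reference, and calls $a'$ and $a$ of similarity $1/2$ and $1$. Let
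$\mathcal T=\{(a'),(a',a)\}$. Every trajectory of a $\mathcal T$-task has a unique optimal matching.
On $(a',a)$ it pays the first turn nothing, so $\mu=0$.
\end{proof}

\paragraph{A.5\quad One tie under discounting.}
\begin{proof}[Proof of Theorem~\ref{thm:onetie}]
Choose an integer $b\ge1$ with $b/(b+1)>1-\gamma$, taking $b=1$ if $\gamma>1/2$. Turn 1 issues a
reference call $a$. At each turn $t=2,\dots,T-1$ the agent waits, issuing nothing, or exits. Exiting
issues $v_t$ fresh calls at once and nothing later. The exit at $T-1$ also issues $b$ copies of $a$;
this is the only trajectory with a tie. An agent that never exits issues $v$ fresh calls at turn
$T$.

For a large integer $j$, choose the integer $v$ with $(1-\beta)v\in[j-(1-\beta),j)$, and set
\[
v_{T-1}=v-j,\qquad v_t=\lfloor\beta v_{t+1}\rfloor+2\quad(2\le t\le T-2).
\]
Then $0<\beta v-v_{T-1}\le1-\beta$, and $v_t=\beta^{T-t}v+O(1)$ as $j\to\infty$. For large $j$ we
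have $J^\star=1+v$.

Let $\alpha$ be the mean total credit of the later copies of $a$. For $t\ge2$, subtract the constant
$1-\lambda$ from $U_t$. Turn $t$ then values never exiting at $(1-\lambda+\lambda\gamma^{T-t})v$. It
values exiting at once at $v_t$ if $t\le T-2$, and at $v_{T-1}+\lambda\alpha$ if $t=T-1$. For
$t\le T-2$, it values exiting at $t+1$ at no more than $\beta v_{t+1}+\lambda\gamma\alpha<v_t$.

Under last-copy or an order-blind completion, $\alpha\ge b/(b+1)$, so $\lambda\alpha>1-\beta$. Hence
$v_{T-1}+\lambda\alpha>\beta v$, and turn $T-1$ strictly prefers to exit. By the last comparison
above, so does every earlier decision. The equilibrium reward is $1+v_2$, and
$(1+v_2)/(1+v)\to\beta^{T-2}$.

Under first-copy, $\alpha=0$ and turn $T-1$ strictly prefers to wait. For $i\ge2$, strict convexity
of $z\mapsto z^i$ gives $1-\lambda+\lambda\gamma^i>\beta^i$. For large $j$, every earlier decision
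therefore also strictly prefers to wait. All these instances are regular, so
Theorem~\ref{thm:limit} applies.
\end{proof}

\paragraph{A.6\quad The standardized compiler.}
Fix peer values with mean $z$ and sum of squared deviations $\Sigma$. The standardized value of a
rollout with value $x$ is
\begin{equation}
\varphi(x)=\frac{n-1}{n}\cdot\frac{x-z}{\sqrt{\Sigma/(n-1)+(x-z)^2/n}+\epsilon}.
\label{eq:phi}
\end{equation}
It is strictly increasing in $x$, and $|\varphi|\le\sqrt n$. So Lemmas~\ref{lem:explore}
and~\ref{lem:select} apply with $C=\sqrt n$.

\begin{proof}[Proof of Theorem~\ref{thm:std}]
\emph{Construction.} The references are $a_1,\dots,a_L$ and $K$ further calls. Turn 1 issues
$a_1,\dots,a_L$. Stage $j\in\{1,\dots,L\}$ occupies turns $2j$ and $2j+1$. At turn $2j$ the agent
either \emph{repeats} $a_j$ or \emph{probes} with a call that matches no reference. A probe succeeds
independently with probability $\zeta$. Turn $2j+1$ issues the $K$ further calls if the probe has
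just succeeded, and nothing otherwise. After a success, repeating is the only action at later
stages. Thus $T=2L+1$ and $R=L+K\mathbf1\{\text{success}\}$, and always probing is optimal. Fix an
integer $M>2\sum_{l=1}^{L-1}\gamma^{2l}$ and set
\[
\zeta=\frac{\lambda}{80\,n^{3/2}M^{n-1}} .
\]

We induct backward over stages. Suppose the policy converges at all stages after $j$. Replacing it
there by its limit, in all $n$ rollouts, changes each $q(a)$ at stage $j$ by $o(1)$. After this
replacement we bound the gap in $q$ at any decision history of stage $j$, uniformly over the policy
at stages up to $j$. Lemma~\ref{lem:select} then completes the step. To compare the two actions of
rollout 1, we use the same peers and the same later randomness for both.

\emph{First-copy, or outcome-only training: the limit probes.} Assume later stages probe whenever
they can. If the probe at stage $j$ fails, both actions give the same $R$ and, under first-copy, the
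same $G_{2j}$. If it succeeds, probing gives $R=L+K$ and, under first-copy, $G_{2j}=\gamma K$. These
are the largest possible values. So probing never gives the smaller advantage. With probability at
least $\zeta(1-\zeta)^L$, this probe succeeds and all later ones would fail. Repeating then gives
$R=L$ and, under first-copy, $G_{2j}=0$. There are finitely many peer vectors and $\varphi$ is
strictly increasing, so the gain on this event has a positive lower bound. This is the required gap.

\emph{Last-copy or uniform: the limit repeats.} Assume later stages repeat. Let $\xi_{i,l}$ indicate
that the second copy of $a_l$ in rollout $i$ is paid if it is issued. These are independent
Bernoulli variables of mean $1$ or $1/2$, independent of the trajectories. We have
\[
G_{2j,i}=Y_i+X_i,\qquad X_i=\sum_{l>j}\gamma^{2(l-j)}\xi_{i,l}\in[0,M/2).
\]
Here $Y_i$ is $\xi_{i,j}$ after a repeat at stage $j$, zero after a failed probe, and $\gamma K$
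after a successful probe. The $X_i$ are independent, identically distributed, and independent of all
choices and probe outcomes through stage $j$ and of the $\xi_{i,j}$.

If the probe of rollout 1 would succeed, repeating loses at most $2\sqrt n$ in advantage. Otherwise
both actions give $R=L$, and repeating gains
$\lambda[\varphi(X_1+\xi_{1,j})-\varphi(X_1)]\ge0$. We bound this gain on a specific event.

With probability at least $(1-\zeta)^n/2\ge1/4$, the probe of rollout 1 would fail, no peer succeeds
at stage $j$, and $\xi_{1,j}=1$. Condition on this and on the peers' values $Y_i\in\{0,1\}$, whose
mean we call $\bar Y$. Split $[0,M/2)$ into $M$ intervals of length $1/2$. By convexity, all $X_i$
lie in one interval with probability at least $M^{1-n}$. Require also that $X_1$ be a largest $X_i$
if $\bar Y\ge1/2$, and a smallest otherwise. By exchangeability, both requirements hold with
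conditional probability at least $M^{1-n}/n$.

On this event the peers' mean return $z$ satisfies $u:=X_1-z\in[-1,0]$. Under either action all $n$
returns lie in an interval of length $3/2$, so the denominator
$\sqrt{\Sigma/(n-1)+(x-z)^2/n}+\epsilon$ in \eqref{eq:phi} is at most $5/2$. Therefore
\[
\varphi(X_1+1)-\varphi(X_1)\ge\frac{n-1}{n}\cdot\frac{(u+1)+(-u)}{5/2}\ge\frac15 .
\]
Combining the estimates gives the required gap:
\[
q(\text{repeat})-q(\text{probe})\ge\frac{\lambda}{20nM^{n-1}}-2\sqrt n\,\zeta
=\frac{\lambda}{40nM^{n-1}}>0 .
\]

\emph{Parameters.} For (a), take $L=M=1$. The two limits earn $1+\zeta K$ and $1$, so it suffices to
take $K\ge1/(\zeta\delta)$. For (b), fix $M>2/(1-\gamma^2)$, which makes $\zeta$ independent of $L$.
Choose $L$ with $(1-\zeta)^L\le\delta$, and then $K\ge L/\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Let the peers follow $\pi$, and set $\psi_t(x)=\E\,\Std(x,G_{t,2},\dots,G_{t,n})_1$. Here $G_1=R$
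and $G_{T+1}=0$. Define
\[
W_t(\tau)=(1-\lambda)\psi_1(R)+\lambda\E[\psi_t(G_t)\mid\tau].
\]
For $t\le T$ this is the expected advantage, so $D_t\le0$ at an equilibrium. Standardized values sum
to zero, so $\E_\pi W_1=0$ by symmetry.

The map $\Std$ is $1/\epsilon$-Lipschitz: it is an orthogonal projection followed by the radial map
$y\mapsto y/(\|y\|/\sqrt{n-1}+\epsilon)$, whose Jacobian has norm at most $1/\epsilon$. Hence
$\psi_t\ge\psi_{t+1}-(n-1)\E_\pi r_t/\epsilon$. Each $\psi_t$ is increasing and $G_t\ge G_{t+1}$, so
Lemma~\ref{lem:tel} applies with the constants $g_t=-\lambda(n-1)\E_\pi r_t/\epsilon$. Summing the
same estimate over $t$, and using \eqref{eq:phi} with zero peers, gives
\[
W_{T+1}=(1-\lambda)\psi_1(R)\ge(1-\lambda)(n-1)
\Bigl[\frac{R}{n(R_{\max}+\epsilon)}-\frac{J(\pi)}{\epsilon}\Bigr].
\]
With an optimal $\pi'$, the lemma now reads
\[
0\ge\frac{(1-\lambda)(n-1)J^\star}{n(R_{\max}+\epsilon)}-\frac{(n-1)J(\pi)}{\epsilon},
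\]
which is the lower bound. For the upper bound, use the task of Theorem~\ref{thm:std}(a) with
$K=\lfloor R_{\max}\rfloor-1$. The gap proved there shows that repeating is an equilibrium, and its
ratio is $1/(1+\zeta K)=O(1/R_{\max})$.
\end{proof}

\end{document}
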